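\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}

\begin{document}

\title{Maximal Damage of a Mobile, Adaptive Covert Adversary Against Quickest Change Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A covert adversary who adds a constant drift to one Brownian observation can inflict damage of order $\sqrt\gamma$ before being detected, where $\gamma$ is the average time to false alarm. We determine the maximal damage when the adversary moves at unit speed through a rectangular array of $N$ sensors, and may choose both its route and its drift as causal functions of everything the detector sees. The answer is an explicit formula that holds for every array and every $\gamma\ge1$, up to factors depending only on the dimension. On a line it reads $\gamma/\sqrt{\gamma/N+\log(1+\gamma/\log 2N)}$. For large arrays of polynomial size, the square-root law thus gives way to $\gamma/\sqrt{\log\gamma}$ on a line and to linear damage on a square. The lower bound is achieved by a covert adversary that observes nothing. The upper bound is achieved by one stopping rule that works against all adaptive adversaries, so feedback is worth at most a constant factor. The main tool is a bound on the damage that can be done before the likelihood ratio becomes large, which we derive from the harmonic extension of the posterior law of the adversary's position.
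\end{abstract}

\section{Introduction}
\label{sec:intro}

Quickest change detection (QCD) asks how soon a change in the law of an observed process can be announced when false alarms must remain rare \cite{Poor}. In Lorden's formulation \cite{Lorden}, one minimizes the worst-case average detection delay (ADD) among rules whose average time to false alarm (AT2FA) is at least $\gamma$. For a Brownian motion that acquires a known drift, the CuSum rule is optimal \cite{Beibel,Shiryaev} and its ADD grows like $\log\gamma$.

An adversary who knows $\gamma$ can do much better than this. Covertness was introduced for communication in \cite{Bash} and carried over to sequential detectors in \cite{Huang,RamtinMilcom}; see \cite{LoBloch} for a Bayesian problem in which it is the sensing that must be covert. Ramtin, Nain and Towsley \cite{RamtinCT} call an adversary covert if the optimal ADD is of order $\gamma$, and measure its damage by the drift accumulated before the alarm. They show that a constant drift of order $1/\sqrt\gamma$ is covert and yields the largest order of damage, $\sqrt\gamma$. The discrete-time problem is treated in \cite{RamtinDT}.

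The adversary of \cite{RamtinCT} stays at one sensor, never changes its drift, and ignores the observations. An intruder in a sensor network has none of these limitations. It can leave a sensor before evidence builds up there. If it can read the sensors, it can also go where the noise has recently been negative and use that noise as cover. To know what a detector actually guarantees, one needs the maximal damage over all such strategies.

Earlier work covers parts of this question. Rovatsos, Moustakides and Veeravalli \cite{Rovatsos} solve a worst-path version of Lorden's problem for an anomaly of fixed strength that may jump between identical sensors without a speed limit. Ekstr\"om, Lindensj\"o and Olofsson \cite{Ekstrom} study a Bayesian game against a fraudster who sees the noise of a single account. The closest results are on the fixed-sample detection of a path of length $n$ and constant mean $\mu$ in a planar Gaussian array, which is the space-time trace of a target moving at bounded speed on a line. Arias-Castro, Cand\`es, Helgason and Zeitouni \cite{ACHZ} prove that detection is possible if $\mu\sqrt{\log n}\to\infty$ and impossible if $\mu\log n\sqrt{\log\log n}\to0$, and they list unequal means as an extension to be studied. Chatterjee and Zeitouni \cite{CZ} obtain the same bounds when the starting point is unknown. The analysis of their polynomial test relies on the path being independent of the noise, so it does not apply to an adversary with feedback.

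In this paper we find the order of the maximal damage, including all logarithmic factors, for every rectangular array and every $\gamma\ge1$. The adversary may use an arbitrary nonnegative drift, private randomness, and full causal feedback. The hardest case is a long line, where we show that no strategy sustains an average drift of larger order than $1/\sqrt{\log\gamma}$ and that this order is achievable without feedback.

The upper bound does not come from a prescribed test statistic. We follow the posterior law of the adversary's position. Doing damage injects noise into this law at every spatial scale, while moving can smooth it only at a bounded rate. A cancellation in the harmonic extension of the posterior shows that the total smoothing rate does not grow with the number of scales.

Section \ref{sec:review} recalls the single-sensor problem and defines the network model. Section \ref{sec:covert} states the main result, derives it from three lemmas, and describes its regimes. Section \ref{sec:conclusion} concludes. The lemmas are proved in the appendices.

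\section{Review of quickest change detection and network model}
\label{sec:review}

In the classical problem \cite[Section 6.4]{Poor}, a standard Brownian motion acquires a drift $\mu>0$ at an unknown time $t$. Let $\{\F_s\}$ be the filtration of the observations, let $\E_t$ refer to a change at $t$, and let $\PP_\infty,\E_\infty$ refer to no change. The optimal ADD is
\begin{equation}
\label{lorden}
n(\gamma)=\inf_{T\in\mathcal T_\gamma}\ \sup_{t\ge0}\ \operatorname*{ess\,sup}\ \E_t[(T-t)^+\mid\F_t],
\end{equation}
where $\mathcal T_\gamma$ is the set of stopping times with $\E_\infty[T]\ge\gamma$. The damage considered in \cite{RamtinCT} is $\mu\,n(\gamma)$.

Now fix integers $N_1\ge\dots\ge N_d\ge1$. Partition the box $[0,N_1]\times\dots\times[0,N_d]$ into $N=N_1\cdots N_d$ unit cells. The cells are half-open, except that they include the outer faces of the box. The sensor of cell $i$ observes
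\begin{equation}
\label{model}
dZ^i_s=\begin{cases} dW^i_s, & s\le t,\\ \mu_s\one\{X_s\in i\}\,ds+dW^i_s, & s>t.\end{cases}
\end{equation}
Here $W$ is an $N$-dimensional standard Brownian motion with respect to a filtration $\{\G_s\}$, which may also contain private randomness of the adversary. The detector uses the right-continuous filtration $\{\F_s\}$ of $Z$.

An \emph{attack} with change point $t$ is any such system in which the position $X_s$ and the drift $\mu_s$, $s\ge t$, are $\{\G_s\}$-progressively measurable and satisfy
\[
\|X_s-X_r\|\le|s-r|,\qquad 0\le\mu_s\le\mu_{\max}.
\]
The norm is the maximum norm. The constant $\mu_{\max}<\infty$ is arbitrary and may depend on the attack. The damage of an attack $a$ against a rule $T$ is
\begin{equation}
D(T,a)=\operatorname*{ess\,sup}\ \E\Big[\int_t^T\mu_s\,ds\ \Big|\ \F_t\Big],
\end{equation}
with the convention that $\int_t^s=0$ when $s\le t$.

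A \emph{plan} $\pi$ is a law for $(X_s,\mu_s)_{s\ge0}$ obeying the same constraints. Drawing it independently of $W$ and launching it at time $t$ gives an attack $\pi_t$ that uses no feedback. As in \cite{RamtinCT}, a plan is \emph{covert} if the optimal ADD (\ref{lorden}) against it is of order $\gamma$. Define
\begin{equation}
\underline D(\gamma)=\sup_\pi\ \inf_{T\in\mathcal T_\gamma}\ \sup_{t\ge0}D(T,\pi_t),\qquad
\overline D(\gamma)=\inf_{T\in\mathcal T_\gamma}\ \sup_a D(T,a).
\end{equation}
In $\underline D$ the adversary sees nothing and the detector knows its plan. In $\overline D$ the detector commits first and the adversary has full feedback. Clearly $\underline D(\gamma)\le\overline D(\gamma)$.

Logarithms are natural unless marked otherwise. The letters $c$ and $C$ denote positive constants that depend only on $d$ and may change from line to line.

\section{Conditions for covertness and maximal damage}
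\label{sec:covert}

Let $w=N/N_1$ be the number of sensors in a cross-section of the array, and set
\begin{equation}
\label{kappa}
\theta=\frac{\gamma}{\log 2N},\qquad
\kappa=\frac{\gamma}{N}+\frac{\theta}{1+\theta}+\frac{\log(1+\theta)}{w}.
\end{equation}

\begin{proposition}[Maximal damage]
\label{prop:main}
For every array and every $\gamma\ge1$,
\begin{equation}
\label{main}
c\,\frac{\gamma}{\sqrt\kappa}\ \le\ \underline D(\gamma)\ \le\ \overline D(\gamma)\ \le\ C\,\frac{\gamma}{\sqrt\kappa}.
\end{equation}
The lower bound is achieved by a covert plan: every rule in $\mathcal T_\gamma$ has ADD at least $c\gamma$ against it.
\end{proposition}

The proof uses the following three lemmas, which are established in the appendices.

\begin{lemma}[A well-hidden plan]
\label{lem:plan}
There exist $h\in[\gamma/160,\gamma/80]$, $\mu\ge c/\sqrt\kappa$, and a plan with drift in $\{0,\mu\}$, such that
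\begin{itemize}
\item[(a)] $\int_0^h\mu_s\,ds\ge\mu h/2$ with probability at least $3/4$;
\item[(b)] when the plan is launched at time $0$, the likelihood ratio $L$ of the observations on $[0,h]$ satisfies $\E_\infty[L^2]\le5$.
\end{itemize}
\end{lemma}

\begin{lemma}[Scan rule]
\label{lem:scan}
For every integer $m\ge1$ there is a stopping time $T^{(m)}$ with $\PP_\infty(T^{(m)}<2\gamma)\le1/4$ such that every attack with change point $t<2\gamma$ satisfies
\[
\E\Big[\int_t^{T^{(m)}\wedge(\lfloor t\rfloor+m)}\mu_s\,ds\ \Big|\ \F_t\Big]\le C\sqrt{m\,\big(m+\log(2N\gamma)\big)}.
\]
\end{lemma}

\begin{lemma}[Damage before the likelihood ratio grows]
\label{lem:line}
Let $d=1$. Consider any attack with change point $0$, and let $M_s$ be the likelihood ratio of the observations on $[0,s]$ with respect to $\PP_\infty$. For $H>0$ and $b\ge2$, put $\tau=H\wedge\inf\{s:M_s\ge b\}$. Then, for every $Y\ge2$,
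\begin{equation}
\label{key}
\E\int_0^\tau\mu_s\,ds\ \le\ C\sqrt{\frac{H\,\big(H+Y\log(Nb)\big)}{\log Y}}.
\end{equation}
\end{lemma}

\medskip
{\em Proof of Proposition \ref{prop:main}:}

{\em Lower bound.} Take the plan of Lemma \ref{lem:plan} and any $T\in\mathcal T_\gamma$. We use Lai's window argument \cite{Lai}. There is a multiple $t$ of $h$ with
\[
\PP_\infty(T>t)>0,\qquad \PP_\infty(T\le t+h\mid T>t)\le h/\gamma .
\]
Otherwise $\PP_\infty(T>kh)<(1-h/\gamma)^k$ for all $k\ge1$, which would give $\E_\infty[T]<\gamma$.

Launch the plan at $t$. Under $\PP_\infty$, the likelihood ratio on $[t,t+h]$ is independent of $\F_t$. Hence (b) and the Cauchy--Schwarz inequality give, under the attack,
\[
\PP(T\le t+h\mid T>t)\le\sqrt{5h/\gamma}\le1/4 .
\]
The ADD is therefore at least $3h/4$. The plan is independent of $\{T>t\}$, so by (a) the accumulated drift is at least $\mu h/2$ with conditional probability at least $1/2$. Thus $D(T,\pi_t)\ge\mu h/4\ge c\gamma/\sqrt\kappa$.

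\smallskip
{\em Upper bound.} We give one rule for each term of $\kappa$. The best of the three proves (\ref{main}).

{\em First term.} Let $\bar Z=N^{-1/2}\sum_iZ^i$, and stop when $\bar Z_s-\min_{r\le s}\bar Z_r$ reaches $\sqrt\gamma$. Without a change this statistic is a reflected Brownian motion, so $\E_\infty[T]=\gamma$. Under an attack, $\bar Z$ has drift $\mu_s/\sqrt N$, and $\bar Z_s-\bar Z_t\le\sqrt\gamma$ for $t\le s\le T$. Optional stopping and monotone convergence give $D(T,a)\le\sqrt{N\gamma}$.

{\em Second term.} Take $T=2\gamma\wedge T^{(m)}$ with $m=\lceil2\gamma\rceil$. By Lemma \ref{lem:scan}, $T\in\mathcal T_\gamma$ and
\[
D(T,a)\le C\sqrt{\gamma(\gamma+\log2N)}=C\gamma\sqrt{(1+\theta)/\theta}.
\]

{\em Third term.} Suppose first that $d=1$. Put
\[
H=2\gamma,\qquad b=16\gamma,\qquad \theta'=\gamma/\log(2N\gamma),\qquad Y=2+\theta',
\]
and let $\beta$ be the right-hand side of (\ref{key}). Then
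\begin{equation}
\label{beta}
\beta\le C\gamma\sqrt{\frac{1+1/\theta'}{\log(2+\theta')}}\le\frac{C\gamma}{\sqrt{\log(1+\theta')}}\le\frac{C\gamma}{\sqrt{\log(1+\theta)}}.
\end{equation}
The last step holds because $1/\theta'\le1/\theta+1/\sqrt\gamma$ and $\theta\le2\gamma$, so that $\theta'\ge c\min\{\theta,\sqrt\theta\}$.

The stopping time in Lemma \ref{lem:line} depends on the attack. To remove this dependence, consider the Hilbert space of progressively measurable functionals of the observations on $[0,H]$, with inner product $\langle S,\phi\rangle=\E_\infty\int_0^HS_s\phi_s\,ds$. An attack $a$ with change point $0$ defines the element $\phi^a_s=M_s\,\E[\mu_s\mid\F_s]$, which is characterized by
\[
\E\int_0^HS_s\mu_s\,ds=\langle S,\phi^a\rangle\quad\text{for all bounded }S.
\]
These elements form a convex set, because choosing privately at random between two attacks is again an attack.

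Let $\mathcal S$ be the closed convex hull of the processes $\one\{s<\tau\}$, where $\tau\le H$ ranges over stopping times with $\PP_\infty(\tau<H)\le1/b$. This set is bounded, hence weakly compact. By Doob's maximal inequality, the stopping time of Lemma \ref{lem:line} is of this kind, so $\min_{S\in\mathcal S}\langle S,\phi^a\rangle\le\beta$ for every $a$. For a separately continuous bilinear function on two convex sets, the minimum over the first may be exchanged with the supremum over the second if the first is compact \cite{Sion}. Hence some $S^*\in\mathcal S$ satisfies $\langle S^*,\phi^a\rangle\le\beta$ for all $a$.

The process $S^*$ is an almost everywhere limit of convex combinations of the generators. Its paths are therefore $[0,1]$-valued and nonincreasing outside a null set of times, and $\E_\infty[1-S_s^*]\le1/b$ for almost every $s$. Define
\[
\tau^*=H\wedge\inf\Big\{s:\int_0^s\one\{S^*_r<1/2\}\,dr>0\Big\}.
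\]
Almost everywhere, $\one\{s<\tau^*\}\le2S_s^*$ and $\one\{\tau^*<s\}\le2(1-S^*_s)$. Consequently
\begin{equation}
\label{universal}
\PP_\infty(\tau^*<H)\le2/b,\qquad \E\int_0^{\tau^*}\mu_s\,ds\le2\beta
\end{equation}
for every attack with change point $0$.

Let $\tau_k^*$ be $\tau^*$ applied to $(Z_{k+s}-Z_k)_{s\ge0}$, and set
\[
T=H\wedge T^{(1)}\wedge\min_{1\le k<H}(k+\tau_k^*),
\]
with $k$ an integer. Then $\PP_\infty(T<H)\le1/4+2H/b=1/2$, so $T\in\mathcal T_\gamma$. An attack with change point $t\ge H$ does no damage. For $t<H$, put $k=\lfloor t\rfloor+1$. By Lemma \ref{lem:scan}, the damage before time $k$ is at most $C\sqrt{\gamma/\theta'}\le C\gamma/\sqrt{\log(1+\theta')}$. Conditionally on any event of $\F_t$ of positive probability, the system shifted by $k$ is an attack with change point $0$. By (\ref{universal}), the damage after time $k$ is therefore at most $2\beta$. With (\ref{beta}) this gives $D(T,a)\le C\gamma/\sqrt{\log(1+\theta)}$.

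For general $d$, add the $w$ observations of each cross-section and divide by $\sqrt w$. This produces a line of $N_1\le N$ standard sensors, attacked with drift $\mu_s/\sqrt w$ at the first coordinate of $X_s$. Applying the preceding rule to this line gives $D(T,a)\le C\gamma\sqrt{w/\log(1+\theta)}$. \hfill$\blacksquare$

\begin{remark}[Covert drift]
Suppose that a plan satisfies $\int_0^s\mu_r\,dr\ge\mu s$ for all $s$. Its optimal ADD is then at most $\overline D(\gamma)/\mu$, so it can be covert only if $\mu=O(\kappa^{-1/2})$. Conversely, the covert plan of Lemma \ref{lem:plan} uses a drift of this order for a constant fraction of its duration. For $N=1$ we have $\kappa=\Theta(\gamma)$, and we recover the orders $1/\sqrt\gamma$ and $\sqrt\gamma$ of \cite{RamtinCT}.
\end{remark}

\begin{remark}[Other speeds]
If the speed limit is $v$, Brownian scaling shows that the two values become $\underline D(v\gamma)/\sqrt v$ and $\overline D(v\gamma)/\sqrt v$. Proposition \ref{prop:main} therefore covers every speed $v\ge1/\gamma$. For a fixed array, the damage is of order $\sqrt{N\gamma}$ once $v\gamma$ is large.
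\end{remark}

\begin{remark}[Scope]
The constants in (\ref{main}) are not sharp, and the third rule comes from a minimax theorem rather than from a recursion. The plan of Lemma \ref{lem:plan} switches its drift off at times, so it gives no lower bound for the equal-means problem of \cite{ACHZ,CZ}.
\end{remark}

\subsection{Scaling regimes}

Let $N=\Theta(\gamma^\delta)$ with $\delta\ge0$ fixed, and let $\gamma\to\infty$. Then $\kappa$ is of order $\gamma/N+1+(\log\gamma)/w$. Table \ref{tab} lists the resulting damage, together with the case of exponentially large arrays.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|l|c|c|c|}\hline
 & $0\le\delta<1$ & $\delta\ge1$ & $\log N\ge\gamma$\\ \hline
Line & $\sqrt{N\gamma}$ & $\gamma/\sqrt{\log\gamma}$ & $\sqrt{\gamma\log N}$\\ \hline
Strip of width $w\le\log\gamma$ & $\sqrt{N\gamma}$ & $\gamma\sqrt{w/\log\gamma}$ & $\sqrt{\gamma\log N}$\\ \hline
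Square & $\sqrt{N\gamma}$ & $\gamma$ & $\sqrt{\gamma\log N}$\\ \hline
\end{tabular}
\caption{Order of the maximal damage, with or without feedback.}
\label{tab}
\end{table}

For $\delta<1$ the geometry is irrelevant, and monitoring the sum of the sensors is order-optimal. For $\delta\ge1$ the shape of the array decides the answer: linear damage is possible exactly when the cross-section has at least of order $\log\gamma$ sensors. For exponentially large arrays, standing still at a random sensor is already order-optimal.

\section{Conclusion}
\label{sec:conclusion}

We determined, uniformly in the array and in the false alarm constraint, the order of the damage that a mobile adversary can inflict before detection. Mobility raises the damage from $\sqrt\gamma$ to $\gamma/\sqrt{\log\gamma}$ on a long line and to $\gamma$ on a large square. Reading the sensors and knowing the stopping rule add at most a constant factor. The exact constant on the line, an efficiently computable form of the third rule, and networks with arbitrary geometry are not settled here.

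\appendices

\section{Proof of Lemma \ref{lem:plan}}

If $(X,\mu)$ and $(X',\mu')$ are independent copies of a plan, Girsanov's formula gives
\begin{equation}
\label{second}
\E_\infty[L^2]=\E\exp\Big(\int_0^h\mu_s\mu_s'\,\one\{X_s,X_s'\text{ lie in the same cell}\}\,ds\Big).
\end{equation}
Suppose first that $\theta<480$. Let the adversary stand in a uniformly chosen cell with constant drift $\mu$, where $h=\gamma/80$ and $\mu^2h=\log(1+N)$. Then (a) is trivial, $\E_\infty[L^2]\le1+(1+N)/N\le3$, and $\mu^2\ge c/\theta\ge c/\kappa$.

From now on $\theta\ge480$. Put $B=\lceil\log_2(1+N_1/\gamma)\rceil$, so that $1\le B\le3\log2N$. Let $n=2^K$ be the largest power of two with $nB\le\gamma/80$, and let $h=nB$. Then $K\ge1$ and $h\ge\gamma/160$. Moreover,
\begin{equation}
\label{Kbound}
K\le C\log(1+\theta).
\end{equation}
Indeed, if $N_1\le\gamma^2$ then $\theta\ge c\gamma/\log\gamma$, while if $N_1>\gamma^2$ then $B\ge c\log2N$ and so $n\le C\theta$.

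\smallskip
{\em Step 1: the plan.} Velocities with independent contributions from all time scales go back to the unpredictable paths of \cite{BPP,HM}, which were applied to detection in \cite{ACHZ}. Here we keep only the sum of the variances bounded, and let the adversary pause where the speed limit would be violated.

The plan consists of $B$ blocks of $n$ unit time slots. Within a block, a dyadic interval of level $k\in\{0,\dots,K\}$ is a set $\{j2^k,\dots,(j+1)2^k-1\}\subset\{0,\dots,n-1\}$. Attach independent standard Gaussian vectors $\zeta_I\in\mathbb R^d$ to the dyadic intervals $I$, and set
\[
\epsilon_k^2=\frac1{(96d)^2}\Big(\frac1{K+1}+2^{-k/2}\Big),\qquad
v(l)=\sum_{I\ni l}\epsilon_{\mathrm{level}(I)}\,\zeta_I,\qquad g(l)=\sum_{l'<l}v(l').
\]
Call $l\in\{0,\dots,n-1\}$ \emph{active} if $\|g(l)-g(l')\|\le|l-l'|$ for all $l'\in\{0,\dots,n\}$.

Measure time from the start of the block. Let $\tilde X$ pass through $\tilde X_0+g(l)$ at $l=0$ and at each active $l$, move linearly between these times, and rest after the last of them. This path is $1$-Lipschitz. The position $X$ is obtained by folding $\tilde X$ into the box, applying $z\mapsto\operatorname{dist}(z,2N_k\mathbb Z)$ to the $k$-th coordinate, which preserves the speed limit. The drift on $[l,l+1)$ is $\mu$ if $l$ is active and $0$ otherwise.

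The first block starts at a uniform point of the box. Each later block uses fresh Gaussian vectors and starts where the previous one ended. After time $h$ the adversary rests with zero drift.

\smallskip
{\em Step 2: property (a).} Each inactive $l$ belongs to an interval $[p,q]$, with integers $p<q$, such that $\sum_{p\le l'<q}\|v(l')\|>q-p$. In a minimal family of such intervals covering the inactive points, no integer lies in three intervals. Since $q-p+1\le2(q-p)$, the number of inactive points is at most $4\sum_l\|v(l)\|$.

Now $\sum_k\epsilon_k^2\le9/(96d)^2$, so $\E\|v(l)\|\le1/32$. The expected fraction of inactive slots is thus at most $1/8$, and Markov's inequality gives (a).

\smallskip
{\em Step 3: conditional variances.} Fix one coordinate and times $0=l_0<l_1<\dots<l_m<n$. Define the gaps $G_j=\{l_{j-1},\dots,l_j-1\}$, and let $\Gamma_j$ be that coordinate of $g(l_j)-g(l_{j-1})$. The gap $G_j$ contains a dyadic interval $I_j$ of level $k_j=\max\{0,\lfloor\log_2|G_j|\rfloor-1\}$, and $|I_j|\ge|G_j|/4$.

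Rank the gaps by length, breaking ties by index. The \emph{neighbors} of $G_j$ are the nearest higher-ranked gaps on its left and on its right, when they exist. Its \emph{parent} is its lowest-ranked neighbor. Put $\Delta_j=k_{j'}-k_j$ if the parent is $G_{j'}$, and $\Delta_j=K-k_j$ for the top-ranked gap.

We claim that, given the increments over all higher-ranked gaps, $\Gamma_j$ has standard deviation at least $c\sigma_j$, where
\begin{equation}
\label{sigma}
\sigma_j=\max\Big\{|G_j|^{3/4},\ |G_j|\sqrt{(1+\Delta_j)/K}\Big\}.
\end{equation}
The increments are linear forms in the standard Gaussian variables. If a coefficient vector $e$ annihilates the forms being conditioned on, the conditional variance is at least $\Gamma_j(e)^2/|e|^2$. The vector supported on $I_j$ gives the bound $\epsilon_{k_j}^2|I_j|^2\ge c|G_j|^{3/2}$.

For the other bound, start from the velocity $\varphi=\sum\one_I$, summed over the dyadic intervals $I\supseteq I_j$ of levels $k_j,\dots,k_j+\Delta_j$. Its support has length $2^{k_j+\Delta_j}$, which is at most the length of either neighbor. Hence the support meets no higher-ranked gap other than the neighbors. Also $\sum_l\varphi(l)\le2^{k_j+\Delta_j+1}$. For each neighbor $G_{j'}$, we can therefore cancel the sum of $\varphi$ over $G_{j'}$ by subtracting a multiple of $\one_{I_{j'}}$ with coefficient at most $2$. The corresponding vector $e$ annihilates all higher-ranked increments and satisfies
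\[
\Gamma_j(e)\ge(1+\Delta_j)|I_j|,\qquad |e|^2\le(\Delta_j+9)\max_k\epsilon_k^{-2}\le CK(1+\Delta_j).
\]
This proves the claim.

\smallskip
{\em Step 4: encounters with a fixed route.} Condition on $X'$ and on everything before the current block. Let $\mathcal E_l$ be the event that the folded image of $\tilde X_0+g(l)$ is within distance $3$ of $X'_l$. If $l$ is active and the two copies share a cell at some time in $[l,l+1)$, then $\mathcal E_l$ occurs.

On $\mathcal E_{l_1}\cap\dots\cap\mathcal E_{l_m}$, the $k$-th coordinate of each increment lies in a fixed union of at most four translates of $[-6,6]+2N_k\mathbb Z$. A Gaussian variable with standard deviation at least $c\sigma$ falls in such a set with probability at most $C(1/\sigma+1/N_k)$, whatever its mean. Reveal the increments in decreasing order of rank and use the independence of the coordinates. This gives
\begin{equation}
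\label{meet}
\PP\Big(\bigcap_{j=1}^m\mathcal E_{l_j}\Big)\le\prod_{j=1}^m\prod_{k=1}^dC\Big(\frac1{\sigma_j}+\frac1{N_k}\Big)
\le\prod_{j=1}^mC\Big(|G_j|^{-3/2}+\frac{\sqrt K}{w\,|G_j|\sqrt{1+\Delta_j}}+\frac1N\Big).
\end{equation}
For the second inequality, expand the product over $k$ and group the terms having at least two, exactly one, or no factor $1/\sigma_j$.

The parent relation defines a binary tree whose nodes are $1,\dots,m$ from left to right, and there are at most $4^m$ such trees. Fix one, and sum (\ref{meet}) over the gap lengths, starting from the leaves. The sum of $1/|G_j|$ over the lengths with a given $k_j$ is at most $2$, and $\sum_{\Delta=0}^K(1+\Delta)^{-1/2}\le2\sqrt{K+1}$. Each summation therefore contributes at most $C(1+K/w+n/N)$, whatever the length of the parent. By (\ref{Kbound}), there is a number $A$ with $1\le A\le C\kappa$ such that, for all $m$,
\[
\sum_{0<l_1<\dots<l_m<n}\PP\Big(\bigcap_{j=1}^m\mathcal E_{l_j}\Big)\le A^m .
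\]

\smallskip
{\em Step 5: property (b).} Take $\mu^2=1/(8A)$, and let $\lambda=e^{\mu^2}-1\le1/(4A)$. Under the conditioning of Step 4,
\[
\E\exp\Big(\mu^2\sum_{l=0}^{n-1}\one_{\mathcal E_l}\Big)=\E\prod_{l=0}^{n-1}(1+\lambda\one_{\mathcal E_l})\le(1+\lambda)\sum_{m\ge0}(\lambda A)^m\le2 .
\]
Conditioning block by block, the expectation in (\ref{second}), given the two starting points, is at most $2^B$. It equals $1$ unless their first coordinates differ by at most $2h+1$, an event of probability at most $\min\{1,\gamma/N_1\}$. Hence
\[
\E_\infty[L^2]\le1+\min\{1,\gamma/N_1\}\cdot2(1+N_1/\gamma)\le5 .
\]
\hfill$\blacksquare$

\section{Proof of Lemma \ref{lem:scan}}

The neighborhood of a cell consists of the at most $3^d$ cells whose indices differ from its own by at most one in each coordinate. An \emph{itinerary} is an integer $0\le k<2\gamma$ together with cells $i_k,\dots,i_{k+m-1}$, each in the neighborhood of the previous one. There are at most $3\gamma N3^{dm}$ itineraries. For each of them and for $k\le s\le k+m$, let
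\[
\Sigma_s=\sum_i\int_k^s\one\{i\text{ is in the neighborhood of }i_{\lfloor r\rfloor}\}\,dZ^i_r .
\]
Let $T^{(m)}$ be the first time that $|\Sigma_s|\ge z$ for some itinerary. Under $\PP_\infty$, a given itinerary triggers this with probability at most $2\exp(-z^2/(2\cdot3^dm))$. The choice $z=C\sqrt{m(m+\log(2N\gamma))}$ therefore makes the total probability at most $1/4$.

Given an attack, take $k=\lfloor t\rfloor$. Let $i_k$ be the cell of $X_t$, and let $i_l$ be the cell of $X_l$ for $l>k$. By the speed limit this is an itinerary, and $X_r$ lies in the neighborhood of $i_{\lfloor r\rfloor}$ for $r\ge t$. After time $t$ the integrands are adapted to $\{\G_s\}$, so $\Sigma_s-\Sigma_t-\int_t^s\mu_r\,dr$ is a martingale. On $\{T^{(m)}>t\}$ we have $|\Sigma_s-\Sigma_t|\le2z$ up to time $T^{(m)}\wedge(k+m)$. Optional stopping bounds the conditional expected damage by $2z$. \hfill$\blacksquare$

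\section{Proof of Lemma \ref{lem:line}}

{\em Step 1: the posterior equation.} Let
\[
\Lambda_s=\exp\Big(\sum_i\int_0^s\mu_r\one\{X_r\in i\}\,dZ^i_r-\frac12\int_0^s\mu_r^2\,dr\Big),
\]
and let $\tilde\E$ denote expectation under $\Lambda_H^{-1}\,d\PP$. Under this measure, $Z$ is a $\{\G_s\}$-Brownian motion on $[0,H]$. Define random measures on $[0,N]$, taking optional versions, by
\[
\rho_s(f)=\tilde\E[\Lambda_sf(X_s)\mid\F_s],\qquad
\nu_s(f)=\tilde\E[\Lambda_s\dot X_sf(X_s)\mid\F_s],\qquad
q^i_s(f)=\tilde\E[\Lambda_s\mu_s\one\{X_s\in i\}f(X_s)\mid\F_s].
\]
The total mass of $\rho_s$ is $M_s$, a positive continuous martingale with $M_0=1$. The speed limit gives $|\nu_s|\le\rho_s$. The measure $q_s^i$ is nonnegative, is carried by cell $i$, and is at most $\mu_{\max}\rho_s$.

Because $Z$ is a Brownian motion for both filtrations, conditioning on $\F_s$ turns $\int_0^s\psi_r\,dZ^i_r$ into $\int_0^s\tilde\E[\psi_r\mid\F_r]\,dZ^i_r$ for square-integrable progressive $\psi$. The same holds for $dr$-integrals \cite[Chapter 3]{BainCrisan}. Applying this to It\^o's formula for $\Lambda_sf(X_s)$ gives the Zakai equation
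\begin{equation}
\label{zakai}
d\rho_s(f)=\nu_s(f')\,ds+\sum_iq_s^i(f)\,dZ_s^i,\qquad f\in C^1 .
\end{equation}
Write $q_s(x)$ for the total mass of $q_s^i$, where $i$ is the cell of $x$. Then
\begin{equation}
\label{damage}
\E\int_0^\tau\mu_s\,ds=\tilde\E\int_0^\tau\!\!\int_0^Nq_s(x)\,dx\,ds,\qquad \tilde\E\int_0^\tau M_s\,ds\le H .
\end{equation}
Thus the damage rate is the amplitude of the noise in (\ref{zakai}). The need to absorb two-dimensional white noise by a bounded flow is also the source of the factor $\sqrt{\log n}$ in the matching theorem of \cite{AKT}, although we do not use that result.

\smallskip
{\em Step 2: harmonic extension.} We drop the index $s$. Let $P_y(\xi)=y/(\pi(\xi^2+y^2))$ be the Poisson kernel, and put
\[
R(\xi,y)=(P_y*\rho)(\xi),\qquad V(\xi,y)=(P_y*\nu)(\xi),\qquad Q_i(\xi,y)=(P_y*q^i)(\xi).
\]
These functions are harmonic in the upper half-plane, and (\ref{zakai}) becomes $dR=-\partial_\xi V\,ds+\sum_iQ_i\,dZ^i$. Since $|\nabla P_y|=P_y/y$, where $\nabla=(\partial_\xi,\partial_y)$, we have
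\begin{equation}
\label{harnack}
|V|\le R,\qquad |\nabla R|\le R/y,\qquad|\nabla V|\le R/y,\qquad|\nabla Q_i|\le Q_i/y,\qquad\int R\,d\xi=M .
\end{equation}
We shall also use the following comparison. If $y\le y'$ and $\varphi>0$ satisfies $|(\log\varphi)'|\le4/y'$, then
\begin{equation}
\label{compare}
\int R(\xi,y)\varphi(\xi)\,d\xi\le2e^4\int R(\xi,y')\varphi(\xi)\,d\xi .
\end{equation}
Indeed, $R(\cdot,y')=P_{y'-y}*R(\cdot,y)$. The symmetric kernel $P_{y'-y}$ gives mass at least $1/2$ to $[-y',y']$, so $P_{y'-y}*\varphi\ge\varphi/(2e^4)$.

\smallskip
{\em Step 3: a functional for one band of scales.} Fix $1\le y_-<y_+$. A bar denotes evaluation at height $y_+$, and $\iint$ denotes integration over $\mathbb R\times[y_-,y_+]$ with respect to $d\xi\,dy$. Define
\[
F=R^{3/4}\bar R^{1/4},\qquad \Psi=-\iint F+e^4y_+\int\bar R\log\bar R\,d\xi .
\]
By H\"older's inequality, $\int F\,d\xi\le M$ at every height. Apply It\^o's formula at each $(\xi,y)$, take expectations, and integrate. This gives
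\begin{equation}
\label{ito}
\tilde\E[\Psi_\tau]-\Psi_0=\tilde\E\int_0^\tau(\mathcal A_s+\mathcal B_s)\,ds,
\end{equation}
where the contributions of the motion and of the noise are
\begin{align}
\mathcal A&=\frac34\iint\frac FR\,\partial_\xi V+\frac14\iint\frac F{\bar R}\,\partial_\xi\bar V+e^4y_+\int\bar V\,\partial_\xi\log\bar R\,d\xi,\label{Adef}\\
\mathcal B&=\sum_i\Big[\frac3{32}\iint F\Big(\frac{Q_i}R-\frac{\bar Q_i}{\bar R}\Big)^2+\frac{e^4y_+}2\int\frac{\bar Q_i^2}{\bar R}\,d\xi\Big].\label{Bdef}
\end{align}
To justify these operations, note that on the band $R$ is comparable to $M/(1+\xi^2)$, and all derivatives of $R$, $V$ and $Q_i$ are $O(R)$, with constants depending on $N$, $y_+$ and $\mu_{\max}$. As $M\le b$ up to time $\tau$, the stochastic integrands are bounded, and all other terms are dominated by a multiple of $(1+\xi^2)^{-3/4}$. The same bounds justify every integration by parts in $\xi$.

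Next we bound the left-hand side of (\ref{ito}). The probability density $p=\bar R/M$ is at most $1/(\pi y_+)$, so $\int p\log p\le-\log(\pi y_+)$. Put $y'=N+y_+$. For $x\in[0,N]$, the Poisson integral of $\log(\xi^2+y'^2)$ at $(x,y_+)$ equals $\log(x^2+(y_++y')^2)\le\log(5y'^2)$. Gibbs' inequality therefore gives
\[
\int p\log p\ \ge\ \int p\log P_{y'}\ \ge\ -\log(5\pi y').
\]
The two bounds differ by at most $\log(10N)$. Since $\int\bar R\log\bar R=M\log M+M\int p\log p$, $\tilde\E[M_\tau]=1$ and $M_\tau\le b$, we obtain
\begin{equation}
\label{range}
\tilde\E[\Psi_\tau]-\Psi_0\le y_++e^4y_+\log(10Nb)\le Cy_+\log(Nb).
\end{equation}

\smallskip
{\em Step 4: the motion term.} We claim that
\begin{equation}
\label{Abound}
|\mathcal A|\le CM,
\end{equation}
with $C$ independent of the band. By (\ref{harnack}), the last two terms of (\ref{Adef}) are at most $M/4$ and $e^4M$ in absolute value. The same estimate applied to the first term would lose a factor $\log(y_+/y_-)$. To avoid this we write it as the integral of a Jacobian, a device familiar from Littlewood--Paley representations of the Hilbert transform; see \cite{GV}.

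Put
\[
u=\frac FR=\Big(\frac{\bar R}R\Big)^{1/4},\qquad U=\frac VR,\qquad \omega(y)=\int u\,\partial_\xi V\,d\xi,
\]
and write $\{f_1,f_2\}=\partial_yf_1\,\partial_\xi f_2-\partial_\xi f_1\,\partial_yf_2$. Integration by parts in $\xi$ gives $\omega'(y)=\int\{u,V\}\,d\xi$, and (\ref{harnack}) gives $|y\,\omega(y)|\le M$. Integrating by parts in $y$,
\[
\Big|\iint u\,\partial_\xi V\Big|\le2M+\Big|\iint y\,\{u,V\}\Big| .
\]
Since $V=UR$ and $\{R,R\}=0$, we have
\[
\{u,V\}=\frac u4\{\log\bar R,V\}-\frac u4\{R,U\}.
\]
The first term is at most $F/(4yy_+)$ in absolute value, so it contributes at most $M/4$. For the second, the Cauchy--Schwarz inequality gives
\begin{equation}
\label{CS}
\iint y\,u\,|\{R,U\}|\le\Big(\iint yR\,|\nabla U|^2\Big)^{1/2}\Big(\iint y\,\bar R^{1/2}R^{-3/2}|\nabla R|^2\Big)^{1/2}.
\end{equation}

Both integrals telescope in $y$. Because $R$ and $V$ are harmonic,
\[
\Delta(V^2/R)=2R\,|\nabla U|^2,\qquad \Delta(R^{1/2})=-\tfrac14R^{-3/2}|\nabla R|^2 .
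\]
Let $m_1(y)=\int V^2/R\,d\xi$ and $m_2(y)=\int(\bar RR)^{1/2}d\xi$. Then
\begin{align*}
2\int R\,|\nabla U|^2d\xi&=m_1'',\\
\frac14\int\bar R^{1/2}R^{-3/2}|\nabla R|^2d\xi&=-m_2''+\int\partial_\xi(\bar R^{1/2})\,\partial_\xi(R^{1/2})\,d\xi\ \le\ -m_2''+\frac M{4yy_+}.
\end{align*}
By (\ref{harnack}), $0\le m_k\le M$ and $|y\,m_k'|\le3M$ for $k=1,2$. Therefore
\[
\Big|\int_{y_-}^{y_+}y\,m_k''\,dy\Big|=\Big|\big[y\,m_k'-m_k\big]_{y_-}^{y_+}\Big|\le7M .
\]
Both integrals on the right of (\ref{CS}) are thus at most $CM$, which proves (\ref{Abound}).

\smallskip
{\em Step 5: the noise term.} Fix a cell $i$ with $q^i\ne0$. By (\ref{harnack}), the function $\varphi=(\bar Q_i/\bar R)^2$ satisfies the hypothesis of (\ref{compare}) with $y'=y_+$. As $F\le\frac34R+\frac14\bar R$, it follows that
\[
\iint F\,\frac{\bar Q_i^2}{\bar R^2}\le2e^4y_+\int\frac{\bar Q_i^2}{\bar R}\,d\xi .
\]
Using $(\alpha-\alpha')^2\ge\alpha^2/2-\alpha'^2$ in (\ref{Bdef}), we deduce
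\[
\mathcal B\ge\frac3{64}\sum_i\iint\bar R^{1/4}R^{-5/4}Q_i^2 .
\]
Let $x$ belong to cell $i$, and let $|\xi-x|\le y$. Since $y\ge1$, we have $Q_i(\xi,y)\ge q(x)/(5\pi y)$. By (\ref{harnack}), $R(\xi,y)\le eR(x,y)$ and $\bar R(\xi)\ge\bar R(x)/e$. Integrate over these $\xi$, and then average over $x$ in the cell. This yields
\[
\mathcal B\ge c\int_0^Nq(x)^2\,\eta(x;y_-,y_+)\,dx,\qquad
\eta(x;y_-,y_+):=R(x,y_+)^{1/4}\int_{y_-}^{y_+}R(x,y)^{-5/4}\,\frac{dy}y .
\]
Combining this with (\ref{damage}), (\ref{ito}), (\ref{range}) and (\ref{Abound}) gives
\begin{equation}
\label{band}
\tilde\E\int_0^\tau\!\!\int_0^Nq_s(x)^2\,\eta_s(x;y_-,y_+)\,dx\,ds\le C\big(H+y_+\log(Nb)\big).
\end{equation}

\smallskip
{\em Step 6: combining the bands.} One band is not enough, because its weight $\eta$ is small where $R$ is much larger than $\bar R$. We use bands whose logarithmic widths decrease geometrically, in the spirit of the renormalization in \cite{CZ}. Let $y_j=Y^{1-2^{-j}}$ for $j\ge0$, and put
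\[
\eta^*(x)=\sum_{j\ge1}2^{-j}\,\eta(x;y_{j-1},y_j).
\]
We claim that, for every nonzero finite measure $\rho$ on $[0,N]$,
\begin{equation}
\label{harmonicmean}
\int_{\mathbb R}\frac{dx}{\eta^*(x)}\le\frac{CM}{\log Y}.
\end{equation}
Write $R_j(x)=R(x,y_j)$, and let $A_j(x)$ be the average of $R(x,y)$ over $[y_{j-1},y_j]$ with respect to $dy/y$. Then $\int A_j\,dx=M$. Since $\log(y_j/y_{j-1})=2^{-j}\log Y$, Jensen's inequality gives, for every $j\ge1$,
\[
\frac{\log Y}{\eta^*}\le4^jA_j^{5/4}R_j^{-1/4}.
\]
Take the geometric mean of these bounds with the weights $4\cdot5^{-j}$, which sum to one. The products converge because $R(x,\cdot)$ is bounded above and below on $[1,Y]$. Regrouping the factors, and then using the arithmetic--geometric mean inequality, we get
\[
\frac{\log Y}{\eta^*}\le4^{5/4}A_1\prod_{j\ge1}\Big(\frac{A_{j+1}}{R_j}\Big)^{5^{-j}}
\le4^{5/4}A_1\Big(\frac34+\sum_{j\ge1}5^{-j}\,\frac{A_{j+1}}{R_j}\Big).
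\]
The logarithmic derivative of $A_{j+1}/R_j$ is at most $2/y_j$ in absolute value, and $A_1$ is an average of functions $R(\cdot,y)$ with $y\le y_j$. Hence (\ref{compare}) gives
\[
\int A_1\frac{A_{j+1}}{R_j}\,dx\le2e^4\int A_{j+1}\,dx=2e^4M,
\]
and (\ref{harmonicmean}) follows.

Finally, sum (\ref{band}) over the bands with the weights $2^{-j}$. By (\ref{damage}), the Cauchy--Schwarz inequality and (\ref{harmonicmean}),
\[
\Big(\E\int_0^\tau\mu_s\,ds\Big)^2\le\tilde\E\int_0^\tau\!\!\int_0^Nq_s^2\,\eta_s^*\,dx\,ds\ \cdot\ \tilde\E\int_0^\tau\!\!\int_0^N\frac{dx\,ds}{\eta_s^*}
\le C\big(H+Y\log(Nb)\big)\,\frac H{\log Y},
\]
which is (\ref{key}). \hfill$\blacksquare$

\end{document}
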